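# Almost sure stability of computer-mediated control systems: a sharp sampling law for linear Itô systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a linear feedback must be sampled to reproduce the almost sure behaviour of a constant-coefficient linear Itô system. For every deterministic, possibly aperiodic, sampling sequence whose intervals are bounded away from zero and at most a small $h$, all Lyapunov exponents are reproduced to within $C/\ln(1/h)$. No nondegeneracy condition is imposed, and $C$ depends only on the dimensions and a bound on the coefficients. Hence stability or instability with margin $\gamma\le1$ is preserved when $h\le e^{-C/\gamma}$. The margin may be computed from the continuous-time model or from an Euler–Maruyama model whose stepsize obeys the same bound. A planar example shows that the exponential dependence on $1/\gamma$ is necessary. A gap in the Lyapunov spectrum gives a polynomial rate for the sum of the exponents above it. The main tool is a small-ball inequality that is uniform over the coefficients and the sampling sequence.

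## I. Introduction

Stability is the first requirement on a feedback loop. With multiplicative noise, it may refer to moments or to sample paths. A linear system can have paths that decay exponentially while its second moment grows. Its pathwise behaviour is described by its Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_n$ [1].

A controller that runs on a computer sees the state only at sampling instants. It is usually designed either on the continuous-time model (controller emulation) or on an approximate discrete-time model. Huang [2] represents the implemented loop as a cyber-physical system (CPS), described by stochastic impulsive differential equations (SiDEs). For each method he asks which sampling sequences carry the stability of the design model over to the implementation. His criteria for the two methods use quadratic Lyapunov functions, so they reach almost sure stability through mean-square stability; see also [3], [4]. With the other parameters fixed, his sampling bound is of the order of the square of the decay rate.

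Without mean-square stability, less is known. Comparison of small moments shows that sufficiently fast sampling or discretization preserves stability [5]–[8]. This is a one-sided statement about $\lambda_1$. Recent work gives high-probability stabilization of nonlinear systems [9] and exact thresholds for a scalar system [10]. For the Euler scheme, Talay [11] proved convergence of the top exponent under a nondegeneracy condition on the angular process. Feedback that decouples or triangularizes a plant can destroy such a condition.

The underlying difficulty is the continuity of Lyapunov exponents of random matrix products. For compactly supported laws, continuity in all dimensions is a theorem of Avila, Eskin and Viana [12], and moduli of continuity at a fixed law are studied in [13]–[15]. These works concern identically distributed factors. Aperiodic sampling produces factors that are unbounded, possibly nearly singular, and differently distributed. Moreover, a design rule needs constants that are uniform over the plants considered.

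We treat all constant-coefficient linear Itô systems. The sampling is deterministic, with intervals bounded away from zero and at most a sufficiently small $h$. We prove the following.

1. Every Lyapunov exponent is reproduced to within $C/\ln(1/h)$, uniformly over bounded coefficients. A spectral gap gives a power of $h$ for the sum of the exponents above it (Theorem 3).
2. Under either design method, almost sure stability and instability with margin $\gamma\le 1$ are preserved when the sampling intervals, and the stepsize if there is one, are at most $e^{-C/\gamma}$ (Theorems 4 and 5).
3. The logarithmic rate and the exponential sampling bound are optimal up to the constant $C$. In a planar example, both design models decay at rate at least $\gamma$, yet the implementation is unstable at a sampling period as small as $e^{-c/\gamma}$ (Theorem 6).

The proof starts from a small-ball inequality (Lemma 1). It lets us replace a random transition matrix over time $T$ by finitely many deterministic matrices, at a cost $e^{C\sqrt T}$. We compare these deterministic objects at a time $T$ of order $\ln^2(1/h)$.

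## II. A class of linear SiDEs with resets

Let $B=(B_1,\dots,B_m)$ be a Brownian motion with its augmented natural filtration $\{\mathcal F_t\}$, and put $B_0(t)=t$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$, so the exterior powers satisfy $\|\wedge^rM\|=\sigma_1(M)\cdots\sigma_r(M)$. The letter $\ell$ denotes a deterministic linear functional on matrices, and $L$ a deterministic linear map from matrices to a Euclidean space.

A sampling sequence $0=t_0<t_1<\cdots$ is deterministic. Its intervals $\Delta_k=t_k-t_{k-1}$ satisfy
$$0<\underline{\Delta t}:=\inf_k\Delta_k\le\overline{\Delta t}:=\sup_k\Delta_k<\infty .$$
Let $t_*=\max\{t_k:t_k\le t\}$.

A *reset system* is an SiDE
$$dz=\sum_{j=0}^m\Gamma_jz\,dB_j\quad(t\ne t_k),\qquad z(t_k)=JPz(t_k^-),\tag{1}$$
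where $\Gamma_j\in\mathbb R^{N\times N}$, $J\in\mathbb R^{N\times d}$, $P\in\mathbb R^{d\times N}$ and $PJ=I_d$. Let $\Psi(t,s)$ be the fundamental matrix of the differential equation in (1). The independent matrices
$$S_k=P\Psi(t_k,t_{k-1})J$$
propagate $Pz$ from one reset to the next. By Itô's formula, $\wedge^r\Psi$ solves a constant-coefficient linear equation. Therefore the matrices $\wedge^rS_k$ also come from a reset system.

The positive constants $C,c,h_0$ may change from line to line. They depend only on the dimensions and on bounds for the coefficient matrices, and never on $\underline{\Delta t}$. The constants $C_p$ may also depend on $p$. Standard moment estimates [16] give
$$\|\mathbb ES_k-I\|\le C\Delta_k,\qquad \|S_k-I\|_p\le C_p\Delta_k^{1/2}.\tag{2}$$
We always assume $\overline{\Delta t}\le h_0<1$. Here $h_0$ is so small that the first bound in (2) is at most $1/2$ for each of the finitely many reset systems used.

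A *block* is a product $Y=S_b\cdots S_a$ of total duration at most $2$. Expanding $|S_kv|^p$ for even $p$ and using (2) gives $\mathbb E|S_kv|^p\le(1+C_p\Delta_k)|v|^p$. Thus every block satisfies
$$\|Y\|_p\le C_p,\qquad\|(\mathbb EY)^{-1}\|\le C.\tag{3}$$

**Lemma 1.** *If $Y$ is a block and $\|L(Y)\|_2>0$, then*
$$\mathbb P\big(|L(Y)|\le\epsilon\|L(Y)\|_2\big)\le C\epsilon^c\qquad(\epsilon>0).$$
*Consequently $\mathbb E\exp\big(c\,\big|\ln|L(Y)|-\ln\|L(Y)\|_2\big|\big)\le C$.*

The proof is in the Appendix. The constants do not depend on $L$ or on the number of samples in the block, however degenerate the noise is.

**Lemma 2.** *Let $Z=Y_T\cdots Y_1$ be a product of $T\ge1$ independent blocks, and suppose $\|L(Z)\|_2>0$. Then $F=\ln|L(Z)|$ is integrable, and*
$$\big|\mathbb EF-\ln\|L(Z)\|_2\big|\le CT,\qquad \mathbb Ee^{p(F-\mathbb EF)}\le e^{Cp^2T}\quad(|p|\le c).\tag{4}$$
*In particular, $\|F-\mathbb EF\|_4\le C\sqrt T$.*

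*Proof.* Put $q_k=\mathbb E[\,|L(Z)|^2\mid Y_1,\dots,Y_k]^{1/2}$. Given the earlier blocks, $q_k$ is the norm of a linear map of $Y_k$, and its $L^2$ norm is $q_{k-1}$. By Lemma 1 and induction, $q_k>0$ a.s. and $\mathbb E|\ln(q_k/q_{k-1})|\le C$. This gives integrability and the first inequality.

Let $\mathbb E_k$ integrate over $Y_k$ alone. With the other blocks fixed, Lemma 1 gives $\mathbb E_ke^{c|F-\mathbb E_kF|}\le C$. The martingale differences of $F$ are
$$d_k=\mathbb E[F-\mathbb E_kF\mid Y_1,\dots,Y_k].$$
By Jensen's inequality, $\mathbb E[e^{c|d_k|}\mid Y_1,\dots,Y_{k-1}]\le C$. They are conditionally centred, so $\mathbb E[e^{pd_k}\mid Y_1,\dots,Y_{k-1}]\le1+Cp^2$ for small $|p|$. Iteration proves (4). The last claim follows with $p=\pm c/\sqrt T$. ∎

By (3), $e^{-CT}\le|\mathbb EZ|\le\|Z\|_2\le e^{CT}$. So Lemma 2 applies to $L(Z)=Z$, and $\mathbb E\ln^2\|Z\|\le CT^2$. Applying Lemma 1 and (3) to $Y$ and to $\wedge^dY$ shows that blocks are a.s. invertible. It also shows that $\kappa(Y):=\|Y\|\|Y^{-1}\|\le\|Y\|^d/|\det Y|$ satisfies
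$$\mathbb E\,\kappa(Y)^c\le C.\tag{5}$$

Write $[L]_Z=\exp\mathbb E\ln|L(Z)|$, with value $0$ if $L(Z)=0$ a.s.

**Lemma 3.** *Let $Z$ be a product of $T\ge1$ independent blocks, and put $s=\sqrt T$. There are at most $d^2$ deterministic matrices $M_a$ such that, for every $L$,*
$$e^{-Cs}\Big(\sum_a|L(M_a)|^2\Big)^{1/2}\le[L]_Z\le e^{Cs}\Big(\sum_a|L(M_a)|^2\Big)^{1/2}.\tag{6}$$

*Proof.* We use Auerbach's maximal determinant construction. Let $V$ be the span of the support of $Z$. By (4), $[\ell]_Z$ is comparable to the norm $\|\ell(Z)\|_2$ on $V^*$. So the set $\{\ell\in V^*:[\ell]_Z=1\}$ is bounded and spans $V^*$. Choose in it a basis $(\ell_a)$ whose absolute determinant is at least half the supremum. Let $(M_a)\subset V$ be the dual basis.

Replacing $\ell_a$ by $\ell/[\ell]_Z$ shows that $|\ell(M_a)|\le2[\ell]_Z$. Taking for $\ell$ the component of $L$ along $L(M_a)$ gives $|L(M_a)|\le2[L]_Z$. This proves the lower bound.

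For the upper bound, $Z=\sum_a\ell_a(Z)M_a$ gives
$$|L(Z)|\le\max_a|\ell_a(Z)|\sum_a|L(M_a)|.$$
Each $\ln|\ell_a(Z)|$ has mean zero, so Lemma 2 yields $\mathbb E\max_a\ln|\ell_a(Z)|\le Cs$. ∎

We call $(M_a)$ a *skeleton* of $Z$. To any finite family $(M_a)$ we associate the operator $\mathcal M(\Sigma)=\sum_aM_a\Sigma M_a^{\top}$ on $\mathbb C^{d\times d}$, a Hilbert space of dimension $D=d^2$. Compositions of such operators have the same form, and
$$\|\mathcal M\|\le\operatorname{tr}\mathcal M(I)=\sum_a|M_a|^2\le d\|\mathcal M\|.$$

Let $Z_1,\dots,Z_k$ be independent, and let each satisfy (6) with a family whose operator is $\mathcal M_i$. Then
$$\ln\|\mathcal M_k\cdots\mathcal M_1\|-Cks\le2\,\mathbb E\ln\|Z_k\cdots Z_1\|\le\ln\|\mathcal M_k\cdots\mathcal M_1\|+Cks.\tag{7}$$
To see this, replace the factors by their families one at a time. At each stage, the square root of the sum of squared Frobenius norms is the norm of a linear map of the next factor, so (6) applies conditionally. The left inequality in (7) uses only the left inequality in (6).

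## III. Lyapunov exponents of CPSs with resets

We now compare two sequences of blocks.

**Assumption 1.** Each of $(X_k)_{k\ge1}$ and $(Y_k)_{k\ge1}$ is an independent sequence of $d\times d$ blocks of a reset system. The $X_k$ are identically distributed. For some $h\in(0,1)$ and all $k$ and $p\ge1$,
$$\|X_k^{-1}\|_p\le C_p,\qquad\|Y_k-X_k\|_p\le C_p\sqrt h.$$

No independence between the two sequences is required. By multilinearity and Hölder's inequality, the assumption passes to exterior powers. Constants may now also depend on the $C_p$ in Assumption 1.

Put $\Lambda=\ln(1/h)$ and $Y_{i,j}=Y_j\cdots Y_{i+1}$, and define $X_{i,j}$ likewise. Let
$$\lambda=\lim_{l\to\infty}l^{-1}\mathbb E\ln\|X_{0,l}\|,\qquad b(i,j)=\mathbb E\ln\|Y_{i,j}\|-\lambda(j-i).$$
The bounds on $X_k^{\pm1}$ give $|\lambda|\le C$. In the proofs of this section we multiply all $X_k,Y_k$ by $e^{-\lambda}$, and so take $\lambda=0$. This does not affect Lemmas 1–3.

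The next lemma is a quantitative form of Lyapunov's instability argument with an indefinite quadratic form.

**Lemma 4.** *Let $\mathcal M$ act on $\mathbb C^D$ with spectral radius $\rho>0$. There is $c_D>0$, depending only on $D$, such that if*
$$\|\mathcal M_i-\mathcal M\|\le c_D\,\rho\,(\rho/\|\mathcal M\|)^{2D^2}\quad\text{for all }i,$$
*then $\liminf_kk^{-1}\ln\|\mathcal M_k\cdots\mathcal M_1\|\ge\ln(\rho/2)$.*

*Proof.* Scale so that $\rho=1$, and let $z_i$ be the eigenvalues. Choose $\theta\in[1/4,1/2]$ at distance at least $1/(8D^2)$ from all the numbers $|z_iz_j|$. The map $Q\mapsto\mathcal M^*Q\mathcal M-\theta Q$ has eigenvalues $\bar z_iz_j-\theta$ and norm at most $2\|\mathcal M\|^2$. Its determinant is bounded below in modulus in terms of $D$. Hence its inverse has norm at most $C\|\mathcal M\|^{2D^2-2}$.

Let $Q$ solve $\mathcal M^*Q\mathcal M-\theta Q=I$. It is Hermitian by uniqueness. For small $c_D$,
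$$\|\mathcal M_i^*Q\mathcal M_i-\mathcal M^*Q\mathcal M\|\le3\|Q\|\|\mathcal M\|\|\mathcal M_i-\mathcal M\|\le1,$$
so $\mathcal M_i^*Q\mathcal M_i\ge\theta Q$. An eigenvector $v$ with eigenvalue of modulus one satisfies $(1-\theta)v^*Qv=|v|^2>0$. The conclusion follows from $\|Q\|\,|\mathcal M_k\cdots\mathcal M_1v|^2\ge\theta^kv^*Qv$. ∎

**Theorem 1.** *Under Assumption 1 with $h\le h_0$,*
$$b(i,i+l)\le C\sqrt l+\frac{Cl}{\Lambda}\quad(i,l\ge0),\qquad\liminf_{l\to\infty}\frac{b(0,l)}l\ge-\frac C\Lambda.\tag{8}$$

*Proof.* Steps 1 and 2 control the products of the $X_k$. Step 3 compares the two sequences. Steps 4 and 5 prove the two bounds.

*Step 1.* The function $f(T)=\mathbb E\ln\|X_{0,T}\|$ is subadditive and $f(T)/T\to0$, so $f\ge0$. We show that $f(T)\le C\sqrt T$.

Let $s=\sqrt T$. Let $\mathcal M$ be the operator of a skeleton of $X_{0,T}$, and let $\rho$ be its spectral radius. By (7),
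$$\big|2f(kT)-\ln\|\mathcal M^k\|\big|\le Cks.$$
Letting $k\to\infty$ gives $|\ln\rho|\le Cs$. Taking $k=1$ gives $\ln\|\mathcal M\|\le2f(T)+Cs$.

In Schur form, $\mathcal M$ is a diagonal matrix of norm $\rho$ plus a strictly triangular matrix of norm at most $2\|\mathcal M\|$. A product containing $D$ strictly triangular factors vanishes. Expanding the $k$th power therefore gives $\|\mathcal M^k\|\le(3\rho)^k(\|\mathcal M\|/\rho)^D$. It follows that
$$f(kT)\le Df(T)+Ck\sqrt T.$$
For $k=4D^2$ this reads $f(kT)/\sqrt{kT}\le\frac12f(T)/\sqrt T+C$. Since $f(1)\le C$, we get $f(k^j)\le Ck^{j/2}$. Expanding a general $T$ in base $k$ and using subadditivity, we obtain
$$0\le f(T)\le Cs,\qquad e^{-Cs}\le\rho\le\|\mathcal M\|\le e^{Cs}.\tag{9}$$

*Step 2.* On a window $[i,i+T]$, let
$$R=\max_{i\le j\le j'\le i+T}\ln\|X_{j,j'}\|\ge0.$$
Each subinterval is a union of dyadic subintervals of the window, with at most two of each length. By (9) and Lemma 2, $\ln^+\|X_{j,j+2^\nu}\|$ has $L^4$ norm at most $C2^{\nu/2}$. There are at most $T/2^\nu$ dyadic intervals of length $2^\nu$. Hence
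$$\mathbb ER\le C\sum_{2^\nu\le T}(T/2^\nu)^{1/4}2^{\nu/2}\le C\sqrt T.\tag{10}$$

*Step 3.* Let $\delta\in(0,1]$ be a small constant and let $1\le T\le\delta^2\Lambda^2$. Put $Z=X_{i,i+T}$, $Z'=Y_{i,i+T}$ and $\eta=h^{1/8}$. Expanding in the differences $Y_k-X_k$ gives
$$\|Z'-Z\|\le e^R\Big(\prod_{k=i+1}^{i+T}\big(1+e^R\|Y_k-X_k\|\big)-1\Big).$$
If $R\le\Lambda/16$ and $\sum_k\|Y_k-X_k\|\le h^{1/4}/2$, the right side is at most $\eta$. By Markov's inequality, these two conditions fail with probabilities at most $C\delta$ and $C\Lambda^2h^{1/4}$. So, for small $\delta$ and $h_0$,
$$\mathbb P\big(R\le\Lambda/16,\ \|Z'-Z\|\le\eta\big)\ge3/4.\tag{11}$$

*Step 4.* By (10) and Lemma 2, each of the events
$$\{\ln\|Z\|\le Cs\},\qquad\{\ln\|Z'\|\ge\mathbb E\ln\|Z'\|-Cs\}$$
has probability at least $3/4$. They have a point in common with the event in (11). Therefore $b(i,i+T)\le C\sqrt T$. Cutting a longer window into pieces of length $\lfloor\delta^2\Lambda^2\rfloor$ and one remainder proves the first bound in (8), once $\delta$ is fixed.

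*Step 5.* Take $T=\lfloor\delta^2\Lambda^2\rfloor$. For a fixed $\ell$, Lemma 2 shows that each of
$$\{|\ell(Z)|\ge e^{-Cs}[\ell]_Z\},\qquad\{|\ell(Z')|\le e^{Cs}[\ell]_{Z'}\}$$
has probability at least $3/4$. Intersecting them with the event in (11) gives the deterministic inequality
$$[\ell]_Z\le e^{Cs}\big([\ell]_{Z'}+\eta|\ell|\big).$$

Let $(M_a)$ be the skeleton from Step 1, which serves for $Z$ on every window. Let $(M'_\nu)$ be a skeleton of $Z'$. By (6), for every $a$ and $\ell$,
$$|\ell(M_a)|\le e^{Cs}\Big[\Big(\sum_\nu\ell(M'_\nu)^2\Big)^{1/2}+\eta|\ell|\Big].$$
The right side is the support function of the sum of an ellipsoid and a ball. By separation, $M_a$ belongs to this compact convex set. So there are matrices $N_a=\sum_\nu c_{a\nu}M'_\nu$ with
$$|c_{a\nu}|\le e^{Cs},\qquad|N_a-M_a|\le e^{Cs}\eta.$$
The family $(N_a)$ satisfies the left inequality in (6) for $Z'$, with a larger $C$.

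Do this on each window $[(i-1)T,iT]$, and let $\mathcal M_i$ be the operator of the resulting family. By (9) and (7),
$$\|\mathcal M_i-\mathcal M\|\le e^{Cs}\eta,\qquad2b(0,kT)\ge\ln\|\mathcal M_k\cdots\mathcal M_1\|-Cks.$$
The constants here and in (9) do not depend on $\delta$. Since $s\le\delta\Lambda$ and $\eta=e^{-\Lambda/8}$, we can fix $\delta$ so small that Lemma 4 applies. We then choose $h_0$ so that $s\ge\delta\Lambda/2\ge1$. This gives
$$\liminf_k\frac{b(0,kT)}{kT}\ge-\frac{Cs}{T}\ge-\frac C\Lambda.$$
Finally, $b(0,l)\ge b(0,kT)-CT$ for $(k-1)T<l\le kT$. ∎

A gap improves the rate. The proof uses a three-factor form of the avalanche principle of Goldstein and Schlag [17].

**Theorem 2.** *Let Assumption 1 hold with $h\le h_0$, and let $g\in(0,1]$. Suppose that $d=1$, or that $\lim_ll^{-1}\mathbb E\ln\|\wedge^2X_{0,l}\|\le2\lambda-g$. Then*
$$\limsup_{l\to\infty}|b(0,l)|/l\le Cg^{-3}h^{cg^2}.$$

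*Proof.* *Step 1.* Assumption 1 alone implies
$$|b(i,i+l)-f(l)|\le e^{Cl}h^{1/4}\qquad(l\ge1).\tag{12}$$
Indeed, let $Z=X_{i,i+l}$, $Z'=Y_{i,i+l}$ and $W=\|Z^{-1}\|\|Z'-Z\|$. Telescoping and Hölder's inequality give $\mathbb EW\le e^{Cl}\sqrt h$. On $\{W\le1/2\}$ we have $|\ln(\|Z'\|/\|Z\|)|\le2W$. By Cauchy–Schwarz, the complement contributes at most $Cl(2\mathbb EW)^{1/2}$. This proves (12).

If $d=1$, then $b$ is additive and (12) with $l=1$ proves the theorem. Assume now $d\ge2$.

*Step 2.* For invertible $U,M,V$, set
$$\theta=\frac{\|UMV\|\|M\|}{\|UM\|\|MV\|},\qquad\kappa=\kappa(U)\kappa(V),\qquad\sigma=\frac{\sigma_2(M)}{\sigma_1(M)}.$$
Then $|\ln\theta|\le\ln\kappa$, and also $|\theta-1|\le3\kappa\sigma$. For the latter, normalize the three matrices to have norm one, and replace $M$ by its best rank-one approximation. This shows that the numerator and denominator of $\theta$ differ by at most $3\sigma$. The denominator is at least $1/\kappa$.

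Take $U=Y_{j+1}$, $M=Y_{i,j}$ and $V=Y_i$, with $i\ge1$. Put $l=j-i$ and $u(i,j)=b(i,j+1)-b(i,j)$. Then
$$\mathbb E\ln\theta=u(i-1,j)-u(i,j).$$
Suppose that $l\ge C/g^2$, $\Lambda\ge C/g$ and
$$b(i,j)\ge-gl/8.\tag{13}$$
Theorem 1 for the second exterior powers gives $\mathbb E\ln\|\wedge^2M\|\le-3gl/4$. Hence $\mathbb E\ln\sigma\le-gl/2$. By (4) and (5), we have $\sigma\le e^{-gl/4}$ and $\kappa\le e^{gl/8}$ outside an event of probability at most $Ce^{-cg^2l}$. Off this exceptional event use $|\theta-1|\le3\kappa\sigma$. On it use $|\ln\theta|\le\ln\kappa$ and Cauchy–Schwarz. We obtain
$$|u(i-1,j)-u(i,j)|\le Ce^{-cg^2l}.\tag{14}$$

The same argument applies with $Y=X$, where (13) holds because $f\ge0$. So $f(l+1)-f(l)$ converges. Its limit is $0$, since $f(l)/l\to0$. Thus, for $l\ge C/g^2$,
$$|f(l+1)-f(l)|\le Cg^{-2}e^{-cg^2l}.\tag{15}$$

*Step 3.* Let $l_1=\lfloor c_1\Lambda\rfloor$, with $c_1$ so small that the bound in (12) is at most $h^{1/8}$ for $l\le l_1+1$. Choose $c_2$ small and then $C_1$ large, so that
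$$\epsilon:=C_1g^{-2}h^{c_2g^2}\ge2h^{1/8}+Cg^{-2}e^{-cg^2l_1}+\sum_{l\ge l_1}Ce^{-cg^2l}.$$
If $\epsilon>g/8$, the assertion follows from Theorem 1. Otherwise $g^2\Lambda\ge c_2^{-1}\ln(8C_1)$. For large $C_1$, the size conditions of Step 2 then hold for all $l\ge l_1$.

By (12), inequality (13) holds on all windows of length $l_1$. Suppose it holds on all windows with lengths from $l_1$ to $l$. For $j-i=l$, estimate $u(j-l_1,j)$ by (12) and (15), and then sum (14). This gives $|u(i,j)|\le\epsilon\le g/8$, so (13) holds at length $l+1$. By induction, $|u(0,j)|\le\epsilon$ for all $j\ge l_1$. Summing over $j$ finishes the proof. ∎

## IV. Almost sure stability of sampled-data control systems

Consider the sampled-data system in $\mathbb R^n$
$$dx(t)=\sum_{j=0}^m\big[A_jx(t)+H_jx(t_*)\big]\,dB_j(t),\qquad\|A_j\|,\|H_j\|\le K.\tag{16}$$
The linear systems of [2] are the case $H_1=\dots=H_m=0$. With $F_j=A_j+H_j$, the continuous-time closed loop is
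$$dx(t)=\sum_{j=0}^mF_jx(t)\,dB_j(t).\tag{17}$$

Let $\Xi(t,s)$ be the fundamental matrix of (17). Its Lyapunov exponents
$$\lambda_i=\lim_{t\to\infty}t^{-1}\ln\sigma_i(\Xi(t,0))$$
are nonrandom, and the limits hold almost surely and in mean [1]. For (16), define $\Phi_k$ by $x(t_k)=\Phi_kx_0$. From now on, constants depend only on $n,m,K$.

**Theorem 3.** *For every system (16), every sampling sequence with $h=\overline{\Delta t}\le h_0$, and every $1\le i\le n$,*
$$\limsup_{k\to\infty}\Big|\frac{\ln\sigma_i(\Phi_k)}{t_k}-\lambda_i\Big|\le\frac C{\ln(1/h)}\quad\text{a.s.}\tag{18}$$
*If $g\in(0,1]$ and either $r=n$ or $\lambda_r-\lambda_{r+1}\ge g$, then also*
$$\limsup_{k\to\infty}\Big|\sum_{i=1}^r\Big(\frac{\ln\sigma_i(\Phi_k)}{t_k}-\lambda_i\Big)\Big|\le Cg^{-3}h^{cg^2}\quad\text{a.s.}\tag{19}$$

*Proof.* With $z=(x(t),x(t_*))$, system (16) is the reset system with
$$\Gamma_j=\begin{bmatrix}A_j&H_j\\0&0\end{bmatrix},\qquad J=\begin{bmatrix}I\\I\end{bmatrix},\qquad P=\begin{bmatrix}I&0\end{bmatrix}.$$
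Let $\tau_l\in[l,l+h)$ be the first sampling instant not smaller than $l$. Let $Y_l$ be the block on $[\tau_{l-1},\tau_l]$. Let $X_l=\Xi(l,l-1)$, which is a block of a reset system with $P=J=I$.

Start (16) and (17) at time $\tau_{l-1}$ from the same unit vector. Their difference solves (17) with the additional terms $H_j(x(t_*)-x(t))\,dB_j$. These integrands are $O(\sqrt h)$ in every $L^p$. The Burkholder–Davis–Gundy and Gronwall inequalities give $\|Y_l-\Xi(\tau_l,\tau_{l-1})\|_p\le C_p\sqrt h$. Moving the endpoints to $l-1$ and $l$ costs another $C_p\sqrt h$. The inverse of $\Xi$ also solves a linear equation with bounded coefficients. Hence Assumption 1 holds.

The top exponent of $(\wedge^rX_l)$ is $\lambda_1+\dots+\lambda_r$. If $\tau_l\le t_k<\tau_{l+1}$, submultiplicativity and (3) give
$$\mathbb E\ln\|\wedge^rY_{0,l+1}\|-C\le\mathbb E\ln\|\wedge^r\Phi_k\|\le\mathbb E\ln\|\wedge^rY_{0,l}\|+C.\tag{20}$$
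Also, $\wedge^r\Phi_k$ is a product of at most $t_k+1$ blocks. By Lemma 2, for $t_k\ge1$,
$$\mathbb P\Big(\big|\ln\|\wedge^r\Phi_k\|-\mathbb E\ln\|\wedge^r\Phi_k\|\big|>\epsilon t_k\Big)\le C\epsilon^{-4}t_k^{-2}.$$
This is summable because $t_k\ge k\underline{\Delta t}$. Theorem 1 and the Borel–Cantelli lemma now bound the left side of (19) by $C/\Lambda$ for every $r$. Subtracting consecutive sums gives (18).

For $r<n$ we have $\|\wedge^2(\wedge^rM)\|=\|\wedge^rM\|^2\sigma_{r+1}(M)/\sigma_r(M)$. For $r=n$ the matrices $\wedge^rM$ are scalars. So under the additional hypothesis Theorem 2 applies and gives (19). ∎

**Remark 1.** Let $r$ be the multiplicity of $\lambda_1$. Since $\sigma_1\ge(\sigma_1\cdots\sigma_r)^{1/r}$, (19) shows that sampling a fixed system lowers its top exponent by at most $O(h^\alpha)$, for some $\alpha>0$. Section V shows that sampling can raise it by $c/\ln(1/h)$.

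**Remark 2.** Two continuous-time systems whose coefficients differ by a small $\epsilon$ satisfy Assumption 1 with $h=\epsilon^2$. Their exponents therefore differ by at most $C/\ln(1/\epsilon)$. Qualitative continuity of the top exponent is asserted in [18, Theorem 3.4]. We do not use that statement, whose proof invokes the generally false identity $\|UV\|=\|VU\|$.

### A. Controller emulation

Here the gains are designed on (17), and the margin is $|\lambda_1|$.

**Theorem 4.** *There are $C,c>0$ such that the following hold whenever $0<\gamma\le1$ and $\overline{\Delta t}\le e^{-C/\gamma}$.*

*(i) If $\lambda_1\le-\gamma$, every solution of (16) satisfies*
$$\limsup_{t\to\infty}t^{-1}\ln|x(t)|\le-\gamma/2\quad\text{a.s.}$$
*Moreover, (16) is $p$th moment exponentially stable for $0<p\le c\gamma$.*

*(ii) If $\lambda_1\ge\gamma$, then for Lebesgue almost every $x_0$,*
$$\liminf_{k\to\infty}t_k^{-1}\ln|x(t_k)|\ge\gamma/2\quad\text{a.s.}$$

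*Proof.* Choose $C$ so that $h=\overline{\Delta t}\le h_0$ and the terms of order $1/\Lambda$ in (8) and (18) are at most $\gamma/4$ per unit time. We use only $\lambda_1\le-3\gamma/4$ in (i) and $\lambda_1\ge3\gamma/4$ in (ii).

(i) At sampling instants, the first claim follows from (18). On $[t_k,t_{k+1}]$ we have $|x(t)|\le\xi_k|x(t_k)|$, where $\xi_k$ is independent of $\mathcal F_{t_k}$ and $\mathbb E\xi_k^2\le C$. Almost surely $\xi_k\le k$ for all large $k$, so the claim extends to all $t$.

By (4), (8) and (20),
$$\mathbb E\|\Phi_k\|^p\le C\exp\big(-p\gamma t_k/2+Cp\sqrt{t_k}+Cp^2t_k\big).$$
For $p\le c\gamma$ this gives $\mathbb E|x(t)|^p\le C'|x_0|^pe^{-p\gamma t/4}$, with $C'$ independent of $t$ and $x_0$.

(ii) Fix a path on which (18) holds, and let $v_k$ be a top right singular vector of $\Phi_k$. Then $|x(t_k)|\ge\|\Phi_k\|\,|v_k^\top x_0|$. In any ball, the sets $\{x_0:|v_k^\top x_0|<k^{-2}\}$ have summable volumes. Since $(\ln k)/t_k\to0$, the Borel–Cantelli lemma and Fubini's theorem give the claim. ∎

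### B. Discrete-time approximation

Here the gains are designed on the Euler–Maruyama model with stepsize $h_E$,
$$\hat x_k=\Big(I+h_EF_0+\sum_{j=1}^mF_j\Delta B_{j,k}\Big)\hat x_{k-1},\tag{21}$$
where $\Delta B_{j,k}=B_j(kh_E)-B_j((k-1)h_E)$. Let $\lambda_i^E$ be its Lyapunov exponents per unit time. The stepsize need not equal any sampling interval.

**Theorem 5.** *If $h_E\le h_0$, then $|\lambda_i^E-\lambda_i|\le C/\ln(1/h_E)$ for every $i$. If $0<\gamma\le1$ and $\max(h_E,\overline{\Delta t})\le e^{-C/\gamma}$, then both assertions of Theorem 4 hold with $\lambda_1^E$ in place of $\lambda_1$.*

*Proof.* Model (21) is (16) with $A_j$ replaced by $0$ and $H_j$ by $F_j$, sampled at $kh_E$. So Theorem 3, with $2K$ in place of $K$, gives the first claim. For large $C$ we get $|\lambda_1^E-\lambda_1|\le\gamma/4$. This is all that the proof of Theorem 4 requires. ∎

**Remark 3.** Theorem 3 gives a necessary and sufficient condition. The loop (17) is almost surely exponentially stable if and only if there are $\gamma>0$ and sampling sequences with arbitrarily small $\overline{\Delta t}$ under which all solutions of (16) decay a.s. at rate at least $\gamma$. The same holds for (21). In this sense the equivalence of the two design methods, studied in mean square in [2], holds for almost sure stability of every system (16).

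## V. An illustrative example: sharpness of the sampling law

For $0\le\gamma\le1$, put $a=\frac12-\gamma$ and consider
$$dx=\big[(aI+E)x(t)-Ex(t_*)\big]dt+Gx(t)\,dB_1,\qquad E=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad G=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.\tag{22}$$
Continuous feedback cancels the coupling $E$. The closed loop has fundamental matrix $e^{-\gamma t}\operatorname{diag}(e^{B_1(t)},e^{-B_1(t)})$, so $\lambda_1=\lambda_2=-\gamma$.

Sampling leaves a small residual coupling. For positive Ising transfer matrices, a weak coupling is known to change the exponent by an inverse logarithm [19], [20]. That mechanism suggested the example. Here the residual coupling has no fixed sign, and we give a direct proof.

**Theorem 6.** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $\gamma\in[0,1]$, and sample (22) with period $h=1/N$, where $N\ge N_0$ is an integer. Then*
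$$\lim_{k\to\infty}t_k^{-1}\ln\|\Phi_k\|\ge-\gamma+\frac c{\ln(1/h)}\quad\text{a.s.}\tag{23}$$
*In contrast, the Euler–Maruyama model with the same stepsize has $\lambda_1^E\le-\gamma$.*

*Proof.* The limit exists and is nonrandom by the Furstenberg–Kesten theorem [1]. Take the blocks from the proof of Theorem 3 and multiply them by $e^\gamma$. Now $\tau_l=l$, so the pairs $(X_l,Y_l)$ are i.i.d. All constants are uniform in $\gamma$, since we may take $K=2$. We must show that $\mu:=\lim_lb(0,l)/l\ge c/\Lambda$.

*Step 1: one block connects any two directions.* Let $A=aI+E$, and let $S$ be the first one-step matrix. On $[0,h]$ we have $\mathbb Ex(t)=\bar S(t)x_0$, where $\bar S(0)=I$ and $\bar S'(t)=ae^{At}$. Put $\chi(t)=e^{A(h-t)}G\bar S(t)$. For unit vectors $u,v$, variation of constants, the Itô isometry and Jensen's inequality give
$$\mathbb E(u^\top Sv)^2\ge(u^\top\bar S(h)v)^2+\int_0^h(u^\top\chi(t)v)^2dt.$$
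Here $\bar S(h)=I+O(h)$ and $\chi'(t)=-EG+O(h)$. The matrix $EG$ is a rotation through a right angle, so $(u^\top v)^2+(u^\top EGv)^2=1$. For small $h$, therefore, either $|u^\top\bar S(h)v|\ge1/2$, or $|u^\top\chi'v|\ge1/2$ throughout $[0,h]$. In both cases $\mathbb E(u^\top Sv)^2\ge h^3/48$.

Conditioning on $S$ and applying Jensen's inequality and (3) to the rest of the block gives $\mathbb E(u^\top Y_1v)^2\ge ch^3$. Thus $\|MY_1v\|_2\ge ch^{3/2}\|M\|$ for every nonzero matrix $M$. By Lemma 1,
$$\mathbb E\ln|MY_1v|\ge\ln\|M\|-2\Lambda.$$
Take $M=Y_{1,l+1}$, which is independent of $Y_1$. Then $\mathbb E\ln|Y_{0,l+1}v|\ge b(0,l)-2\Lambda$ for every unit $v$. Iteration over consecutive windows gives
$$\mu\ge\frac{b(0,l)-2\Lambda}{l+1}\qquad(l\ge0).\tag{24}$$

*Step 2: large condition numbers occur.* Put $W(i,j)=\ln\kappa(Y_{i,j})$. Extended symmetrically, $W$ satisfies the triangle inequality.

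Take $T=\lfloor\delta^2\Lambda^2\rfloor$ and $s=\sqrt T\ge\delta\Lambda/2$ as in Theorem 1. On a window of length $T$, we have $Z=\operatorname{diag}(e^w,e^{-w})$ with $w\sim N(0,T)$. Since $\mathbb P(w\ge s/4)>0.4$, (11) shows that with probability at least $1/8$,
$$s/4\le w\le\Lambda/16,\qquad\|Z'-Z\|\le h^{1/8}.$$
For small $h$, such a $Z'$ preserves the cone $\{|x_2|\le|x_1|\}$. On that cone it multiplies $|x_1|$ by at least $e^{s/4}/2$. It also satisfies
$$|\det Z'|\le(e^w+h^{1/8})(e^{-w}+h^{1/8})\le2.$$

In dimension two, $\kappa(M)=\|M\|^2/|\det M|$. So $q$ consecutive windows of this kind give $W\ge q(s/2-3\ln2)\ge q\delta\Lambda/8$. With $q=\lceil1600/\delta\rceil$,
$$\mathbb P\big(W(0,qT)\ge200\Lambda\big)\ge8^{-q}.$$
Let $T_1=8^qqT\le C\Lambda^2$. The interval $[0,T_1]$ contains $8^q$ independent trials. By the triangle inequality,
$$\mathbb P\Big(\max_{l\le T_1}W(0,l)\ge100\Lambda\Big)\ge1-e^{-1}>0.6.$$

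*Step 3: passage to a deterministic time.* We use Ottaviani's stopping argument. Suppose that $\mathbb EW(0,l)<8\Lambda$ for every $l\le T_1$. Then $\mathbb P(W(0,l)\ge50\Lambda)\le0.16$ for all these $l$. Stop when $W(0,l)$ first reaches $100\Lambda$. Independence and stationarity of the remaining blocks give
$$\mathbb P\big(W(0,T_1)\ge50\Lambda\big)\ge0.6\cdot0.84>0.16,$$
a contradiction. So some $l\le T_1$ has $\mathbb EW(0,l)\ge8\Lambda$.

Since $\det X_1=1$, estimate (12) for the second exterior powers gives $\big|\mathbb E\ln|\det Y_1|\big|\le Ch^{1/4}$. Therefore
$$b(0,l)=\tfrac12\mathbb EW(0,l)+\tfrac l2\,\mathbb E\ln|\det Y_1|\ge4\Lambda-C\Lambda^2h^{1/4}\ge3\Lambda.$$
Now (24) gives $\mu\ge\Lambda/(T_1+1)\ge c/\Lambda$, which is (23).

*Step 4: the design model.* Model (21) is diagonal. So $\lambda_1^E=h^{-1}\mathbb E\ln|1+\zeta|$ with $\zeta\sim N(ah,h)$. For all real $\zeta$,
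$$\ln|1+\zeta|\le\zeta-\zeta^2/2+\zeta^3/3-\zeta^4/4+C|\zeta|^5.$$
Taking expectations gives
$$\lambda_1^E\le-\gamma+\big(a-\tfrac12a^2-\tfrac34\big)h+Ch^{3/2}\le-\gamma-h/4+Ch^{3/2}.$$
This is at most $-\gamma$ for small $h$. ∎

Define $\tau^*(\gamma)$ as the supremum of the $h\in(0,1]$ such that every system (16) with $\lambda_1\le-\gamma$ is almost surely exponentially stable under every sampling sequence with $\overline{\Delta t}\le h$.

**Corollary.** *Fix $n\ge2$, $m\ge1$ and $K\ge2$. For all sufficiently small $\gamma>0$,*
$$e^{-C/\gamma}\le\tau^*(\gamma)\le e^{-c/\gamma}.$$

*Proof.* The lower bound is Theorem 4. For the upper bound, take (22) with $N=\lfloor e^{c/(2\gamma)}\rfloor$, where $c$ is the constant in (23). The limit in (23) is then at least $\gamma$. By the argument for Theorem 4(ii), almost every solution grows exponentially along the sampling instants. If $n>2$, append coordinates with $\dot x_i=-x_i$. Hence $\tau^*(\gamma)\le1/N\le e^{-c/(3\gamma)}$. ∎

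**Remark 4.** Huang [2] points out that the design stepsize and the sampling period are different parameters. Theorem 6 shows that making them equal does not secure stability. For $\gamma>0$ and every integer $N$ with $N_0\le N<e^{c/\gamma}$, the Euler–Maruyama model with stepsize $1/N$ is almost surely exponentially stable. The implementation with period $1/N$ is unstable.

## VI. Conclusion and future work

For constant-coefficient linear Itô systems under fast deterministic sampling, the continuous-time loop, its Euler–Maruyama model and its implementation have the same Lyapunov spectrum up to an inverse logarithm. The largest sampling interval that can be guaranteed from a small almost sure margin $\gamma$ and a coefficient bound is $\exp(-\Theta(1/\gamma))$, already in the plane with one noise.

The constants have not been optimized or evaluated numerically. The results do not decide stability in general when $\lambda_1=0$. The proofs use the independence of blocks, so they do not cover event-triggered sampling. That case, and nonlinear plants, remain for future work.

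## Appendix

*Proof of Lemma 1.* Call a random matrix $Z$ *$\varkappa$-regular*, where $\varkappa\ge1$, if $\|\ell(Z)\|_4\le\varkappa\|\ell(Z)\|_2$ for every $\ell$. Applying the triangle inequality in $L^2$ to a sum of squares then gives $\|L(Z)\|_4\le\varkappa\|L(Z)\|_2$ for every $L$.

Regularity passes to deterministic linear images and to $L^4$ limits. By conditioning and Minkowski's inequality, the product of two independent regular matrices is regular, with the product of their constants. We first show that blocks are $C$-regular, whatever their number of factors.

*Step 1: long words reduce to short subwords.* Let $w_1,\dots,w_q$ be $d\times d$ matrices, and let $D=d^2$. For $\alpha\subset\{1,\dots,q\}$, let $w_\alpha$ be the product of the $w_i$, $i\in\alpha$, with larger indices on the left. Put $w_\emptyset=I$. We claim that
$$|\ell(w_\alpha)|\le3^{D|\alpha|}\max_{\beta\subset\alpha,\ |\beta|<D}\ |\ell(w_\beta)|\prod_{i\in\alpha\setminus\beta}\|w_i\|.\tag{25}$$

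By homogeneity, assume $\|w_i\|=1$. The claim is trivial if $|\alpha|<D$. Consider next $\alpha=\{1,\dots,D\}$. As in Arnoldi's process, set $v_0=I$, and let $v_k$ be the component of $w_kv_{k-1}$ orthogonal to $v_0,\dots,v_{k-1}$ in the Frobenius inner product. Then $|v_k|\le|v_{k-1}|$, and
$$v_k=w_kv_{k-1}-\sum_{j<k}c_{kj}v_j,\qquad|c_{kj}|\le|v_{k-1}|/|v_j|\le1,$$
where we take $c_{kj}=0$ if $v_j=0$.

The $D+1$ matrices $v_0,\dots,v_D$ are orthogonal and have nonincreasing norms. Hence $v_D=0$. By induction, $v_k$ equals $w_k\cdots w_1$ plus a combination of proper subwords, and the absolute values of all its coefficients sum to at most $3^k$. So a word of length $D$ is a combination of its proper subwords with total absolute coefficient at most $3^D$. For a longer word, apply this to its $D$ rightmost letters, and repeat at most $|\alpha|$ times. This proves (25).

*Step 2: products near the identity are regular.* Let $S_1,\dots,S_q$ be any independent matrices satisfying (2), with $\sum_k\Delta_k\le2$ and $\|\mathbb ES_k-I\|\le1/2$. Suppose each $S_k-\mathbb ES_k$ is $\varkappa$-regular. We show that $S_q\cdots S_1$ is regular, with a constant that depends only on $d$, $\varkappa$ and the constants in (2).

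Put $U_k=\mathbb ES_k\cdots\mathbb ES_1$ and $w_k=U_k^{-1}(S_k-\mathbb ES_k)U_{k-1}$. Since $\|U_k^{\pm1}\|\le C$, we have $\sum_k\mathbb E\|w_k\|^2\le C$. Also
$$S_q\cdots S_1=U_q(I+w_q)\cdots(I+w_1).$$
After absorbing $U_q$ into $\ell$, it suffices to consider $\varphi=\sum_\alpha\ell(w_\alpha)$. The $w_k$ are independent and centred, so these terms are orthogonal. With $a_\alpha=\mathbb E\ell(w_\alpha)^2$, we have $\|\varphi\|_2^2=\sum_\alpha a_\alpha$.

We use the usual induction for Bonami's inequality [21]. If $y\in\mathbb R$ and $\xi$ is centred with $\|\xi\|_4\le\varkappa\|\xi\|_2$, then
$$\mathbb E(y+\xi)^4\le y^4+8y^2\mathbb E\xi^2+3\mathbb E\xi^4\le\big(y^2+4\varkappa^2\mathbb E\xi^2\big)^2.$$
Apply this conditionally on $\Pi=(I+w_{q-1})\cdots(I+w_1)$. Minkowski's inequality gives
$$\|\varphi\|_4^2\le\|\ell(\Pi)\|_4^2+4\varkappa^2\,\mathbb E_{w_q}\|\ell(w_q\Pi)\|_{L^4(\Pi)}^2.$$
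By induction on $q$, $\|\varphi\|_4^2\le\sum_\alpha(4\varkappa^2)^{|\alpha|}a_\alpha$.

Now square (25), bound the maximum by a sum, and use independence. With $\omega=4\varkappa^29^D$,
$$\|\varphi\|_4^2\le\sum_{|\beta|<D}\omega^{|\beta|}a_\beta\prod_{i\notin\beta}\big(1+\omega\,\mathbb E\|w_i\|^2\big)\le\omega^De^{C\omega}\|\varphi\|_2^2.$$

*Step 3: blocks are regular.* First apply Step 2 to the Euler approximations of $\Psi(t,s)$, where $t-s\le2$. Their centred factors are Gaussian, hence $3^{1/4}$-regular. The approximations converge in $L^4$, so $\Psi(t,s)$ is $C$-regular. The same holds for $\operatorname{diag}(\Psi(t,s),1)$, and hence for its linear image $\Psi(t,s)-\mathbb E\Psi(t,s)$.

Thus the one-step matrices of a reset system satisfy the hypotheses of Step 2. A second application shows that every block is $C$-regular.

*Step 4: from regularity to small balls.* This step follows the classical passage from reverse Hölder inequalities to negative moments for continuous martingales [22]. Let $Y=S_b\cdots S_a$. The martingale
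$$Q_t=\mathbb E\big[\,|L(Y)|^2\mid\mathcal F_t\big],\qquad t_{a-1}\le t\le t_b,$$
is continuous because the filtration is Brownian. Scale $L$ so that it starts at $1$.

For $t\in[t_{k-1},t_k]$, the block $Y$ equals $S_b\cdots S_{k+1}P\Psi(t_k,t)$ times an $\mathcal F_t$-measurable matrix. The first factor is independent of $\mathcal F_t$, and it is $C$-regular by Step 3. Therefore
$$\mathbb E[Q_{t_b}^2\mid\mathcal F_t]\le C_0Q_t^2.$$
Both sides have continuous versions, so this also holds at stopping times.

Let $\vartheta_j$ be the first time at which $Q$ equals $2^{-j}$, with $\vartheta_j=\infty$ if there is none. On $\{\vartheta_j<\infty\}$, optional stopping and Cauchy–Schwarz give
$$2^{-j}\le2^{-j-1}+\sqrt{C_0}\,2^{-j}\,\mathbb P(\vartheta_{j+1}=\infty\mid\mathcal F_{\vartheta_j})^{1/2}.$$
So this conditional probability is at least $1/(4C_0)$. Consequently
$$\mathbb P\big(|L(Y)|^2\le2^{-j}\big)\le\mathbb P(\vartheta_j<\infty)\le\Big(1-\frac1{4C_0}\Big)^j.$$
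This is the small-ball inequality. Markov's inequality controls the upper tail of $|L(Y)|$, and the exponential moment follows. ∎
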